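# Compressed Sensing with Self-Generated Prior Information: Trading Gaussian Measurements for Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**—A convex decoder that benefits from prior information can be run again with its own output as a new prior. We determine how much this can achieve. We assume bounded i.i.d. signal entries, entrywise prior information, and $m$ noiseless Gaussian measurements with $m/n\to\delta\in(0,1)$. The decoder solves $R$ equality-constrained convex programs, sees the measurements only through their solutions, and chooses each objective freely from the earlier solutions. Objectives have polynomially bounded growth, and each program undergoes a random perturbation of inverse-polynomial size.

For every fixed $R$ and all but countably many $\delta$, we give a scalar formula for the optimal asymptotic squared error of the last solution. Separable objectives suffice to approach it. As $R$ grows, this error decreases to that of Bayes-optimal approximate message passing (AMP). No decoder with $o(\sqrt{n/\log n})$ programs does better, even with unlimited computation between programs. The main tool compares a sequence of convex programs with a sequence of Gaussian denoising problems. It requires neither smooth objectives nor a continuous rule for choosing them.

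*Index Terms*—Compressed sensing, prior information, reweighted minimization, message passing, lower bounds.

## I. Introduction

Compressed sensing (CS) reconstructs $x^\star\in\mathbb R^n$ from $y=Ax^\star\in\mathbb R^m$ with $m<n$. Mota, Deligiannis, and Rodrigues [1] showed that a similar signal $w$ can greatly reduce the required $m$. Their decoders have the form

$$\text{minimize } f(x)\quad\text{subject to } Ax=y, \tag{1}$$

the best one being $\ell_1$-$\ell_1$ minimization, with $f(x)=\|x\|_1+\|x-w\|_1$. They also showed that modifying $w$ can improve it.

When (1) fails, its solution still resembles $x^\star$, so it can serve as prior information for another program. Reweighted $\ell_1$-$\ell_1$ minimization [2], reweighted $\ell_1$ minimization [3], reweighted least squares [4], and iterative support detection [5] all work this way. The analysis in [1] does not apply to them, because the new prior depends on $A$. We address two questions:

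- How many measurements does the best sequence of $R$ convex programs require?
- What is the limit of this strategy when $R$ is large?

### A. Approach and Main Results

We model $(x_i^\star,w_i)$ as i.i.d. copies of a pair $(X,W)$ with $X$ bounded, take $A$ Gaussian, and let $m/n\to\delta\in(0,1)$. A decoder reaches $(A,y)$ only through a finite-precision solver for (1); see Definition 2. With $g'$ an independent standard normal variable, set

$$Y_s=\sqrt s\,X+g',\qquad \operatorname{mmse}(s)=\mathbb E\big(X-\mathbb E[X\mid Y_s,W]\big)^2 .$$

*1) Overview of results:* In this model we prove the following.

- One program can raise the decoder's effective signal-to-noise ratio (SNR) from $s'$ to $s$ at an explicit measurement rate $\Delta(s',s)$. The best $R$-round decoder follows the chain of $R$ steps that goes furthest with every step costing less than $\delta$ (Theorem 5).
- Such chains approach the fixed point of Bayes-optimal AMP, and $o(\sqrt{n/\log n})$ programs cannot pass it (Theorem 6).
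- Outside a negligible event, the law of a run is at most $n^{O(R^2)}$ times a mixture of laws of Gaussian denoising procedures (Theorem 7).

*2) A representative result:* Let $\delta_\infty=\sup_{s>0}s\operatorname{mmse}(s)$.

**Theorem 1 (Simplified).** *Consider the model above. If $\delta>\delta_\infty$, then for every $D>0$ a fixed number of programs achieves $\|\hat x-x^\star\|^2\le Dn$ with probability tending to one. If $\delta<\delta_\infty$, there is $D>0$ such that every decoder with $o(\sqrt{n/\log n})$ programs has $\|\hat x-x^\star\|^2\ge Dn$ with probability tending to one.*

*3) An example:* Section V treats a source with $L$ widely separated amplitudes. For $R\le L/10$, its $R$-program threshold is $1/R$ up to a factor $O(\log 2R)$. Repetition can therefore save an arbitrarily large factor, and no fixed $R$ is within a constant factor of optimal for all sources.

### B. Outline

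Section II reviews related work. Section III gives the tools, the model, and its geometry. Section IV states the results, Section V works out the example, and Section VI contains the proofs.

## II. Related Work

Single convex programs are well understood through Gordon's inequality [6]–[8]. Celentano and Montanari [9] bounded the error of convex penalized regression and showed that it can exceed that of Bayes-optimal AMP. The case $R=1$ of Theorem 5 is a noiseless counterpart of their results, and we use their idea of optimizing over proximal denoisers.

Less is known when programs reuse the same matrix. Khajehnejad et al. [10] proved that a two-step reweighted scheme beats basis pursuit for certain amplitude distributions. The work closest to Theorem 7 is that of Celentano, Cheng, Pananjady, and Verchand [11]. They combine Gaussian conditioning [12] with a sequential Gordon inequality to derive state evolution for sequences of saddle-point updates, under regularity assumptions on the updates. A converse for all decoders must dispense with such assumptions.

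Bayes-optimal AMP [13], [14] is optimal among first-order methods with Lipschitz updates and a fixed number of iterations [15], [16]. Theorem 6 establishes the same barrier when each step solves a whole convex program and the number of steps grows polynomially. To our knowledge, neither this barrier nor the optimal error for $R\ge2$ was known. Algorithms that read the entries of $A$, such as lattice methods [17], lie outside our model.

Our proofs borrow two further ideas. Using optimality conditions as a change of variables underlies the Kac–Rice formula [18] and Zhou's estimator augmentation [19]. Showing that a continuous path cannot cross a forbidden region is familiar from the overlap gap method [20].

## III. The Geometry of Repeated Convex Programs

### A. Known Results and Tools

**(T1) Proximal maps [21].** Let $F$ be finite and convex, and let $c>0$. Every $p\in\mathbb R^n$ has a unique decomposition $p=z+cx$ with $z\in\partial F(x)$. The map $p\mapsto z$ is monotone and $1$-Lipschitz. For $c=1$ and $F$ $\epsilon$-strongly convex, the derivative $D$ of $p\mapsto x$ exists almost everywhere, is symmetric, and satisfies $0\preceq D\preceq I/(1+\epsilon)$.

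**(T2) Area formula [22].** Let $\Theta:\mathbb R^d\to\mathbb R^d$ be Lipschitz, and let $P$ be a random vector such that $\Theta(P)$ has density $\varphi$. Then $P$ has a density at most $\varphi(\Theta)\,|\det\nabla\Theta|$. Equality holds if $\Theta$ is a bi-Lipschitz bijection.

**(T3) Transportation.** Let $x\in[-1,1]^n$ have independent entries, and let $g\sim\mathcal N(0,I_n)$ be independent of $x$. Let $(x',g')$ have the law of $(x,g)$ conditioned on an event of probability at least $e^{-cn}$. Then some coupling satisfies

$$\mathbb E\|x-x'\|^2+\mathbb E\|g-g'\|^2\le(3\sqrt c+2c)n .$$

This follows by applying Marton's inequality [23] to $x$ and then Talagrand's inequality [24] conditionally to $g$.

### B. The Model

The following assumptions hold throughout:

- The pairs $(x_i^\star,w_i)$ are i.i.d. copies of $(X,W)$, whose law is known and fixed, and $|X|\le1$.
- The matrix $A$ is independent of them and has i.i.d. $\mathcal N(0,1)$ entries.
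- We have $y=Ax^\star$ and $m/n\to\delta\in(0,1)$.
- The precision is $\epsilon=n^{-\kappa}$, for an arbitrary fixed $\kappa\ge1$.

Constants $c,C>0$ do not depend on $n$.

**Definition 2 ($R$-round decoder).** In round $r\le R$, the decoder chooses a finite convex $f_r$ whose subgradients at $x$ have norm at most $(1+\|x\|)/\epsilon$. The choice is any measurable function of $w$, a random seed, and the earlier answers. Put $F_r=f_r+\frac\epsilon2\|\cdot\|^2$. The solver draws fresh standard Gaussian vectors $\xi_r,\xi_r'$ and solves

$$\text{minimize } F_r(x)-\epsilon\,\xi_r'^\top x\quad\text{subject to } Ax=y-\epsilon\xi_r .$$

Its answer is the solution $x_r$ and the certificate $z_r=A^\top\lambda_r+\epsilon\xi_r'\in\partial F_r(x_r)$, where $\lambda_r$ is any Lagrange multiplier.

The definition covers the equality-constrained schemes of [2]–[5] with polynomially bounded weights. It also covers methods that alternate a denoiser, with polynomially bounded output, and projection onto the feasible set.

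Some limit on precision is necessary. The exact minimum-norm solution satisfies $x_1^\top x^\star=\|x_1\|^2$, and this one equation almost surely identifies a signal from a finite alphabet.

Let $\mathcal G$ be the event that the singular values of $A$ lie in $[c\sqrt n,3\sqrt n]$ and that $\|\xi_r\|,\|\xi'_r\|\le2\sqrt n$ for all $r$. For $R\le m/4$, standard bounds give $\mathbb P(\mathcal G)\to1$. On $\mathcal G$, each program has a feasible point within $O(\epsilon)$ of $x^\star$. Strong convexity then gives $\|x_r\|,\|z_r\|,\|\lambda_r\|\le n^C$.

### C. The Effective SNR of a Run

Affine combinations of feasible points are feasible. Progress is therefore measured by the distance $d$ from $x^\star$ to the affine hull of the solutions. The corresponding SNR turns out to be $m/d^2$.

To make this precise, let $H$ and $Z$ have columns $h_r=x_r-x^\star$ and $z_r$. Let $\bar H$, with columns $\bar h_r$, be $H$ stacked on top of $\epsilon I_R$, and put

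$$M=\bar H^\top\bar H=H^\top H+\epsilon^2I .$$

Write $M=V^\top V$ with $V$ upper triangular with positive diagonal. Let $\hat\Gamma$ be $\sqrt m\,V^{-1}$ rounded entrywise to a sufficiently fine grid of mesh $n^{-C}$. On $\mathcal G$, the matrix $\hat\Gamma$ takes at most $n^{CR^2}$ values, has positive diagonal, and satisfies

$$\|\hat\Gamma^\top M\hat\Gamma-mI\|\le1. \tag{2}$$

Define $\hat a_r=\sum_j\hat\Gamma_{jr}$ and $\hat s_r=\sum_{j\le r}\hat a_j^2$. These depend only on the first $r$ rounds. By (2),

$$\hat s_r=(1+o(1))\,m\cdot\min\{\|v\|^2:\ v^\top\bar h_j=1\text{ for all }j\le r\}. \tag{3}$$

The minimum equals $\mathbf 1^\top M_r^{-1}\mathbf 1$, where $M_r$ is the leading $r\times r$ block of $M$. It is the inverse squared distance from the origin to the affine hull of $\bar h_1,\dots,\bar h_r$.

## IV. Main Results

### A. Definitions and Preliminary Results

**Definition 3 (Cost of a step).** For $0\le s'\le s$, put $a=\sqrt{s-s'}$, and let $g$ be standard normal and independent of $(X,W,Y_{s'})$. Define

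$$\Delta(s',s)=\sup_{\beta\in\mathbb R}\ \inf_\zeta\ \frac{\mathbb E\big(g-\beta\sqrt{s'}\,X-\zeta(aX+g;\,Y_{s'},W)\big)^2}{1+\beta^2}, \tag{4}$$

where $\zeta$ ranges over measurable functions that are nondecreasing in their first argument.

A *chain* is a sequence $0=s_0\le s_1\le\dots\le s_r$, and its $j$th step costs $\Delta(s_{j-1},s_j)$. Let $s_R^*(\delta)$ be the supremum of the endpoints of chains with at most $R$ steps, each costing less than $\delta$. Set

$$\delta_R=\inf\{\delta:\ s_R^*(\delta)=\infty\}.$$

The inner problem in (4) is a scalar isotonic regression. Monotonicity expresses the convexity of the objective, and $\beta$ accounts for the reuse of $A$.

**Lemma 4.** $s\operatorname{mmse}(s)\le\Delta(s',s)\le s\operatorname{mmse}(s')$.

*Proof:* With $o=aX+g$, the variable in (4) is $(o-\zeta)-(a+\beta\sqrt{s'})X$. The pair $(o,Y_{s'})$ is as informative about $X$ as $Y_s$. Taking $\beta=\sqrt{s'}/a$ gives the lower bound; if $a=0$, let $\beta\to\infty$. For the upper bound, take $\zeta=o-(a+\beta\sqrt{s'})\,\mathbb E[X\mid Y_{s'},W]$ and use $(a+\beta\sqrt{s'})^2\le(1+\beta^2)s$. ∎

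### B. A Fixed Number of Programs

**Theorem 5.** *Assume the model of Section III-B, and fix $R$.*

1. *For every chain $0=s_0<\dots<s_R$ whose steps cost less than $\delta$, some $R$-round decoder with separable objectives satisfies $\|x_R-x^\star\|^2/n\to\delta/s_R$ in probability. It does not use the certificates.*
2. *For every $R$-round decoder and every $\delta'>\delta$,*
$$\|x_R-x^\star\|^2/n\ge\delta/s_R^*(\delta')-o_{\mathbb P}(1).$$

Since $s_R^*$ is monotone, the optimal error is exactly $\delta/s_R^*(\delta)$ for all but countably many $\delta$. The error can be made arbitrarily small when $\delta>\delta_R$, and it cannot when $\delta<\delta_R$.

To connect this with [1], let $f(u)=|u|+|u-W|$ and $t>0$. Take $\zeta(o)=o-\sqrt s\operatorname{prox}_{tf/\sqrt s}(o/\sqrt s)$ in (4). Nonexpansiveness gives, as in [25],

$$\Delta(0,s)\le\mathbb E\operatorname{dist}\big(g,t\,\partial f(X)\big)^2\quad\text{for all } s .$$

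The right side is the per-entry quantity estimated in [1]. The $\ell_1$-$\ell_1$ bounds thus correspond to one choice of $\zeta$ in the first step of a chain.

### C. A Growing Number of Programs

Let $s_\infty(\delta)=\inf\{s:s\operatorname{mmse}(s)\ge\delta\}$. This is the limit of the recursion $s\leftarrow\delta/\operatorname{mmse}(s)$ started at $0$, which is the state evolution of Bayes-optimal AMP [13], [14].

**Theorem 6.** *Assume the model of Section III-B.*

1. *We have $\lim_{R\to\infty}s_R^*(\delta)\ge s_\infty(\delta)$.*
2. *Let $R=o(\sqrt{n/\log n})$ and $S\operatorname{mmse}(S)>\delta$. Every estimate $\hat x$ computed from $w$, the seed, and the answers of an $R$-round decoder satisfies*
$$\|\hat x-x^\star\|^2/n\ge\operatorname{mmse}(S)-o_{\mathbb P}(1).$$

If $s_\infty$ is finite and continuous at $\delta$, take $S=s_\infty(\delta')$ with $\delta'\downarrow\delta$. The two parts then meet at the error $\delta/s_\infty=\operatorname{mmse}(s_\infty)$. Theorem 1 follows from Theorems 5 and 6.

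### D. Comparison with Gaussian Denoising

Let $\Gamma$ and $U$ be $R\times R$ upper triangular matrices with positive diagonals. Let $G$ and $\Xi'$ be independent standard Gaussian $n\times R$ matrices. In the *ideal run* with parameters $(\Gamma,U)$, the same decoder receives the answers defined by

$$Z=(G-H\Gamma)U+\epsilon\Xi',\qquad z_r\in\partial F_r(x_r). \tag{5}$$

Column $r$ prescribes $z_r+\Gamma_{rr}U_{rr}x_r$, so (T1) determines the answers one at a time.

Write $g_r$, $e_r$, and $b_r$ for the columns of $G$, $H\Gamma$, and $G-H\Gamma$. Put $a_r=\sum_j\Gamma_{jr}$. Then

$$b_r=o_r-\sum_{j\le r}\Gamma_{jr}x_j,\qquad\text{where } o_r=a_rx^\star+g_r. \tag{6}$$

The ideal run therefore contains no sensing matrix. It sees $x^\star$ only through $w$ and the Gaussian observations $o_r$. Call it *consistent* if $\hat\Gamma=\Gamma$, (2) holds, and $\|H^\top(G-H\Gamma)\|_F\le1$.

**Theorem 7.** *Assume the model of Section III-B, with $R\le m/4$. For every decoder and every event $\mathcal B$ determined by $x^\star$, $w$, the seed, and the answers,*

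$$\mathbb P(\mathcal B\cap\mathcal G)\le n^{CR^2}\sup_{\Gamma,U}\ \mathbb P_{\Gamma,U}(\mathcal B\text{ occurs and the run is consistent}).$$

*For large $n$, the constant $C$ depends only on $\delta$ and $\kappa$.*

## V. An Example

**Proposition 8.** *Let $X$ be uniform on $\{\gamma,\gamma^2,\dots,\gamma^L\}$, and let $W$ be constant. If $\gamma>0$ is small enough in terms of $L$, then for an absolute constant $C$ and all $R\le L/10$,*

$$\frac1{3R}\le\delta_R\le\frac{C\log(2R)}R .$$

*Proof:* Here $o(1)$ refers to $\gamma\to0$.

*Lower bound.* Consider a chain with at most $R$ steps that ends above $\gamma^{-2L-2}$. Say that a step $(s',s)$ crosses level $j$ if $\sqrt{s'}\gamma^j\le\gamma^{1/2}$ and $\sqrt s\,\gamma^j\ge\gamma^{-1/2}$. For each $r$, at most one level has $\sqrt{s_r}\gamma^j\in(\gamma^{1/2},\gamma^{-1/2})$. Every other level is crossed, so some step crosses at least $L/R-1$ levels.

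For those levels, the conditional laws of $Y_{s'}$ agree up to $o(1)$ in total variation, and the intervals $a\gamma^j+[-3,3]$ are disjoint. Given $Y_{s'}$, a nondecreasing $\zeta$ takes both signs on at most one of these intervals. On each of the others, the mean of $(g-\zeta)^2$ is at least $\mathbb E[g^2;0<g<3]>0.48$. Taking $\beta=0$ gives

$$\Delta(s',s)\ge0.48\,(L/R-2)/L-o(1)\ge1/(3R).$$

*Upper bound.* Split the levels into consecutive groups of at most $q=\lceil L/R\rceil$. Set $\sqrt{s_r}=\gamma^{-rq-1/2}$ for $1\le r<R$, and let $s_R$ be arbitrarily large.

In step $r$, let $\tilde X$ be the point nearest to $Y_{s'}/\sqrt{s'}$ among $0$ and the levels of earlier groups. In step 1, let $\tilde X=0$. Then $\mathbb E\,s'(X-\tilde X)^2=o(1)$. When $X$ is outside group $r$, also $a(X-\tilde X)\to0$ in probability. With $T=\sqrt{2\log 2R}$, choose

$$\zeta(o)=\operatorname{clip}_{[-T,T]}(o-a\tilde X)-\beta\sqrt{s'}\tilde X .$$

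Since $(u+\beta v)^2\le(1+\beta^2)(u^2+v^2)$, every step costs at most

$$(2/R)\,\mathbb E(|g|+T)^2+\mathbb E(|g|-T)_+^2+o(1)\le C\log(2R)/R .\qquad∎$$

## VI. Proofs of the Main Results

### A. An Auxiliary Result

**Lemma 9.** *Let $N\in\mathbb R^{k\times n}$ have i.i.d. $\mathcal N(0,\Sigma)$ rows, where $\Sigma\preceq I$. For $Q\succeq0$, $c>0$, and an integer $R\ge1$,*

$$\big(\mathbb E\det(NQN^\top)^R\big)^{1/R}\le(k+R)!\;c^{-k}\det(I+cQ).$$

*Proof:* Let $q_i$ be the eigenvalues of $\Sigma^{1/2}Q\Sigma^{1/2}$. By rotation invariance and the Cauchy–Binet formula, the determinant has the law of

$$\sum_{|J|=k}\det(N'_J)^2\prod_{i\in J}q_i ,$$

with $N'$ standard Gaussian. Each $\det(N'_J)^2$ is distributed as a product of independent variables $\chi^2_1,\dots,\chi^2_k$, and

$$\|\chi_j^2\|_{L^R}=\Big(\prod_{i=0}^{R-1}(j+2i)\Big)^{1/R}\le j+R .$$

Now apply Minkowski's inequality, together with

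$$\sum_{|J|=k}\prod_{i\in J}q_i\le c^{-k}\prod_i(1+cq_i)\le c^{-k}\det(I+cQ).\qquad∎$$

### B. Proof of Theorem 7

Fix $x^\star$, $w$, and the seed. Let $\varphi$ denote the density of an array of i.i.d. $\mathcal N(0,\epsilon^2)$ variables. By (T1), the vectors $p_r=x_r+z_r$ determine the answers. We bound the density of $P=(p_1,\dots,p_R)$ on $\mathcal G\cap\{\hat\Gamma=\Gamma\}$.

*Step 1: Change of variables.* The optimality conditions read

$$(-Ah_r,\ z_r-A^\top\lambda_r)=(\epsilon\xi_r,\ \epsilon\xi_r').$$

Given $A$ and the past, the left side is a Lipschitz function of $(p_r,\lambda_r)$. Let $D_r$ be the derivative of $p_r\mapsto x_r$, and put $Q_r=D_r(I-D_r)^{-1}\preceq I/\epsilon$. By a Schur complement, the Jacobian is $\det(I-D_r)\det(AQ_rA^\top)$.

Apply (T2) in each round. Given $A$, the density of $P$ and $\Lambda=(\lambda_1,\dots,\lambda_R)$ is at most

$$\varphi(AH)\,\varphi(Z-A^\top\Lambda)\prod_r\det(I-D_r)\det(AQ_rA^\top). \tag{7}$$

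On $\mathcal G$ we may restrict to $\|A\|\le3\sqrt n$, $\|AH\|_F\le1$, and $\|\Lambda\|\le n^C$.

*Step 2: Splitting $A$.* Fix $(P,\Lambda)$ with $\Lambda$ of full rank. Write $\Lambda=OU$, where $O$ has orthonormal columns and $U$ is upper triangular with positive diagonal. Complete $O$ to an orthogonal matrix. This splits $A$ into independent standard Gaussian blocks $B^\top=O^\top A$ and $N\in\mathbb R^{k\times n}$, where $k=m-R$.

Then $A^\top\Lambda=BU$ and $\varphi(AH)=\varphi(B^\top H)\varphi(NH)$. Fischer's determinant inequality gives

$$\det(AQ_rA^\top)\le(9n/\epsilon)^R\det(NQ_rN^\top).$$

*Step 3: Averaging over $N$.* The weight $\varphi(NH)$ has mean $(2\pi)^{-kR/2}(\det M)^{-k/2}$. Tilting by it makes the rows of $N$ i.i.d. Gaussian with covariance $(I+HH^\top/\epsilon^2)^{-1}\preceq I$. Put $c_r=\Gamma_{rr}U_{rr}$. Hölder's inequality and Lemma 9 give

$$\mathbb E\Big[\varphi(NH)\prod_r\det(I-D_r)\det(NQ_rN^\top)\Big]\le\frac{(m!)^R\prod_r\det(I-D_r+c_rD_r)}{(2\pi)^{kR/2}\det(\Gamma^\top M\Gamma)^{k/2}\prod_rU_{rr}^k}. \tag{8}$$

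By (2), $\det(\Gamma^\top M\Gamma)\ge(m-1)^R$.

*Step 4: Averaging over $B$.* Substitute $G=B+H\Gamma$. Since

$$2\langle B,H\Gamma\rangle\le\|B^\top H\|_F^2/\epsilon^2+\epsilon^2\|\Gamma\|_F^2 ,$$

we have

$$\|G\|_F^2\le\|B\|_F^2+\|B^\top H\|_F^2/\epsilon^2+\operatorname{tr}(\Gamma^\top M\Gamma).$$

The trace is at most $R(m+1)$. Hence

$$\mathbb E\big[\mathbf 1_{\{\|B^\top H\|_F\le1\}}\,\varphi(B^\top H)\,\varphi(Z-BU)\big]\le\epsilon^{-R^2}e^{R(m+1)/2}\,\pi_{\Gamma,U}(P), \tag{9}$$

where, with $G$ standard Gaussian,

$$\pi_{\Gamma,U}(P)=\mathbb E_G\big[\mathbf 1_{\{\|H^\top(G-H\Gamma)\|_F\le1\}}\,\varphi\big(Z-(G-H\Gamma)U\big)\big].$$

*Step 5: Cancellation.* Integrating out $O$ replaces $d\Lambda$ by $\prod_r|\mathbb S^{m-r}|\,U_{rr}^{m-r}\,dU$, where $|\mathbb S^j|$ is the area of the unit $j$-sphere. Combined with (8), this leaves the powers $U_{rr}^{R-r}\le n^{CR}$.

By Stirling's formula, $|\mathbb S^{m-r}|\le n^{CR}(2\pi e/m)^{m/2}$ and $m!\le n(m/e)^m$. All exponential factors therefore cancel:

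$$|\mathbb S^{m-r}|\;m!\;\big(2\pi(m-1)\big)^{-k/2}\,e^{(m+1)/2}\le n^{CR}.$$

By (7)–(9), the density of $P$ on $\mathcal G\cap\{\hat\Gamma=\Gamma\}$ is at most

$$n^{CR^2}\int_{\|U\|\le n^C}\pi_{\Gamma,U}(P)\prod_r\det(I-D_r+c_rD_r)\,dU .$$

The map $p_r\mapsto z_r+c_rx_r$ is a bi-Lipschitz bijection with derivative $I-D_r+c_rD_r$. Apply (T2) to the columns of (5), conditionally on $G$. It shows that the integrand is exactly the density of $P$ in the ideal run, restricted to $\|H^\top(G-H\Gamma)\|_F\le1$.

Integrate over those $P$ for which $\mathcal B$, $\hat\Gamma=\Gamma$, and (2) hold. Then average over $x^\star$, $w$, and the seed, and sum over $\Gamma$. The number of values of $\Gamma$ and the volume of the range of $U$ are both at most $n^{CR^2}$. ∎

### C. The Lower Bounds

**Lemma 10.** *Let $R=o(\sqrt{n/\log n})$, and fix $S,\eta>0$. For every decoder, the following holds with probability tending to one. If $\hat s_R\ge S$, then some chain with at most $R$ steps, each costing at most $\delta+\eta$, ends in $[S,S+\eta]$.*

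*Proof:* We first exclude expensive steps that end below $S+\eta$. We then use a homotopy to handle steps that jump further.

*Step 1: Expensive steps.* We claim that, uniformly over decoders with at most $R$ rounds,

$$\mathbb P\big(\mathcal G,\text{ and for some }r:\ \hat s_r\le S+\eta,\ \Delta(\hat s_{r-1},\hat s_r)>\delta+\eta\big)\le e^{-cn}. \tag{10}$$

Since $R^2\log n=o(n)$, Theorem 7 reduces this to one statement: an ideal run whose $\Gamma$ has such a step $(s',s)$ is consistent with probability at most $e^{-cn}$.

Choose $\beta$ for which the infimum in (4) exceeds $\delta+\eta$, and define

$$\Psi=(1+\beta^2)^{-1/2}\Big\|e_r+\frac\beta{\sqrt{s'}}\sum_{j<r}a_je_j\Big\| .$$

If $s'=0$, take $\beta=0$ and omit the sum. By (2), consistency implies $\Psi^2\le m+1$.

Let $\mathcal F$ be generated by $w$, the seed, $\Xi'$, and $o_1,\dots,o_{r-1}$. By (5), (6), and (T1), given $\mathcal F$ the vector $b_r$ is a monotone $1$-Lipschitz function of $o_r$. Also $e_r=g_r-b_r$ and $e_j=(o_j-b_j)-a_jx^\star$. The vector in $\Psi$ therefore equals

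$$g_r-\beta\sqrt{s'}\,x^\star-\zeta(o_r)$$

for a monotone $1$-Lipschitz map $\zeta$ determined by $\mathcal F$.

Given $\mathcal F$, the pairs $(x^\star_i,g_{r,i})$ are independent. With the other pairs frozen, $\zeta_i$ is nondecreasing in $o_{r,i}$. Hence $\mathbb E[\Psi^2\mid\mathcal F]\ge\sum_i\phi_i$, where $\phi_i$ is the infimum in (4) computed under the conditional law of $x_i^\star$.

That law depends only on $w_i$ and a sufficient statistic distributed as $Y_{s'}$. So the $\phi_i$ are i.i.d., lie in $[0,1+S+\eta]$, and have mean above $\delta+\eta$. By Hoeffding's inequality,

$$\mathbb E[\Psi^2\mid\mathcal F]\ge(\delta+\eta/2)n$$

except with exponentially small probability.

The function $\Psi$ is Lipschitz in $(x^\star,g_r)$, with a constant depending only on $S$ and $\eta$. If $\mathbb P(\Psi^2\le m+1\mid\mathcal F)\ge e^{-cn}$, then (T3) gives

$$\mathbb E[\Psi^2\mid\mathcal F]^{1/2}\le\sqrt{m+1}+Cc^{1/4}\sqrt n .$$

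For small $c$ the last two displays are incompatible. This proves (10).

*Step 2: Homotopy.* Add a uniformly random unit vector $\omega$ to the seed. For $r\le R$ and $t\in[0,1]$, consider the decoder that follows the given one for $r-1$ rounds and then submits

$$tf_r(x)+(1-t)\,\omega^\top x .$$

Run all these decoders with the same $A$ and the same perturbations. Let $\hat s_r(t)$ be the final SNR.

On $\mathcal G$, strong convexity makes the last solution $n^C$-Lipschitz in $t$. Since $M\succeq\epsilon^2I$, (3) shows that $\hat s_r(t)$ changes by a factor $1+o(1)$ between neighbors on a grid of polynomial size. By a union bound, with high probability the event in (10) fails for every $r$ and every grid point.

At $t=0$, the last error is $-\Pi_A\omega/\epsilon+O(\sqrt n)$, where $\Pi_A$ projects onto $\operatorname{null}(A)$. Let $\Pi$ project onto the span of $\bar h_1,\dots,\bar h_{r-1}$, which is independent of $\omega$. We have $\|\Pi_A\omega\|^2\to1-\delta$ in probability. Padding with zeros, we also have $\mathbb E\|\Pi\,\Pi_A\omega\|^2\le R/n$. Since $R^2=o(n)$, Markov's inequality shows that with high probability, for all $r$,

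$$\|\Pi\bar h_r\|=o(1/\epsilon),\qquad\|(I-\Pi)\bar h_r\|\ge c/\epsilon\ge cn .$$

Let $v$ attain the minimum in (3) for $r-1$ rounds. Adding a multiple of $(I-\Pi)\bar h_r$ to $v$ satisfies the new equation. It increases $\|v\|^2$ by at most

$$\frac{(1+\|v\|\,\|\Pi\bar h_r\|)^2}{\|(I-\Pi)\bar h_r\|^2}.$$

Thus $\hat s_r(0)\le(1+o(1))\,\hat s_{r-1}+o(1)$.

Now let $r$ be the first round with $\hat s_r\ge S$. Then $\hat s_r(0)\le S+o(1)$ and $\hat s_r(1)\ge S$. So some grid point has $\hat s_r(t)\in[S,S+\eta]$, and $0,\hat s_1,\dots,\hat s_{r-1},\hat s_r(t)$ is the required chain. ∎

*Proof of Theorem 5, part 2:* We may assume $s_R^*(\delta')<\infty$. Take $S>s_R^*(\delta')$ and $\eta<\delta'-\delta$. By Lemma 10, $\hat s_R<S$ with high probability. By (3),

$$\|h_R\|^2+\epsilon^2\ge(1-o(1))\,m/\hat s_R .$$

Let $S\downarrow s_R^*(\delta')$. ∎

*Proof of Theorem 6:* For part 1, let $s<s_\infty(\delta)$. By continuity, $\max_{u\le s}u\operatorname{mmse}(u)<\delta$. By Lemma 4, every step of a fine enough partition of $[0,s]$ costs less than $\delta$.

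For part 2, choose $\eta$ such that $s\operatorname{mmse}(s)>\delta+\eta$ on $[S,S+\eta]$. Lemmas 4 and 10 give $\hat s_R<S$ with high probability.

Clipping $\hat x$ to $[-1,1]^n$ only reduces its error. In an ideal run, $\hat x$ is a function of $w$, independent randomness, and $o_1,\dots,o_R$. Given these, the entries of $x^\star$ are independent. If $\sum_ra_r^2<S$, their conditional variances are i.i.d. with mean at least $\operatorname{mmse}(S)$.

For any $\eta'>0$, two applications of Hoeffding's inequality show that $\|\hat x-x^\star\|^2\le n(\operatorname{mmse}(S)-\eta')$ has probability at most $2e^{-cn}$ in such a run. Theorem 7 transfers this bound to the real run. ∎

### D. Proof of Theorem 5, Part 1

We construct a scalar version of a consistent run, turn it into a decoder, and show that consistent runs of this decoder stay close to it.

Put $a_r=\sqrt{s_r-s_{r-1}}$. For now, let $g_r$ be independent standard normal scalars, let $\rho_r$ be independent uniform signs, and put $o_r=a_rX+g_r$.

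**Lemma 11.** *There are variables $b_r^\circ=\zeta_r(o_r;o_{<r},W,\rho_{\le r})$ with the following properties.*

1. *Uniformly in $(W,\rho)$, the function $\zeta_r$ is Lipschitz in $o_{\le r}$, is bounded at the origin, and has slope in $o_r$ within a compact subinterval of $(0,1)$.*
2. *With $e_r^\circ=g_r-b_r^\circ$, the $2R$ variables $b_r^\circ,e_r^\circ$ are orthogonal in $L^2$. Moreover, $\mathbb E(b_r^\circ)^2=1-\delta$ and $\mathbb E(e_r^\circ)^2=\delta$.*

*Proof:* We use induction on $r$. For the variables already constructed, define

$$x_j^\circ=\frac1{s_j}\sum_{l\le j}a_l(o_l-b_l^\circ),\qquad h_j^\circ=x_j^\circ-X=\frac1{s_j}\sum_{l\le j}a_le_l^\circ. \tag{11}$$

The variable $g_r$ is independent of all earlier ones. It therefore suffices to find $b_r^\circ$ with property 1 such that

$$b_r^\circ\perp b_j^\circ,h_j^\circ\ \ (j<r),\qquad\mathbb E\,g_rb_r^\circ=\mathbb E(b_r^\circ)^2=1-\delta. \tag{12}$$

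Let $\mathcal F$ be generated by $(W,o_{<r},\rho_{<r})$. Let $\mathcal K\subset L^2$ be the closed convex cone of functions of these variables and $o_r$ that are nondecreasing in $o_r$. It contains the subspace $L^2(\mathcal F)$.

*Step 1: A projection.* Suppose $r\ge2$, and write $s'=s_{r-1}$ and $h=h_{r-1}^\circ$. By (11), $\mathbb E\,hh_j^\circ=\delta/s'$ for all $j<r$. So $h$ is the shortest element of the affine hull of the $h_j^\circ$. Lemma 4, applied to the previous step, gives

$$\mathbb E\big(\mathbb E[h\mid\mathcal F]\big)^2=\delta/s'-\operatorname{mmse}(s')>0. \tag{13}$$

Let $b(\theta)$ be the projection of $g_r+\theta h$ onto $\mathcal K$. The function $\theta\mapsto\mathbb E\,b(\theta)h$ is continuous. It is negative at $\theta=-a_r$, because $g_r-a_rh=o_r-a_rx^\circ_{r-1}$ lies in $\mathcal K$. It is positive for large $\theta$, because (13) shows that the projection of $h$ is nonzero. Choose a zero $\theta>-a_r$ and set $b=b(\theta)$.

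The residual $g_r+\theta h-b$ is orthogonal to $b$ and to $L^2(\mathcal F)$. The variables $b_j^\circ$ and $h_j^\circ-h$ lie in $L^2(\mathcal F)$ and are orthogonal to $g_r$ and $h$. Hence $b$ satisfies the orthogonality relations in (12), and $\mathbb E\,g_rb=\mathbb Eb^2$.

By (4) with $\beta=\theta/\sqrt{s'}$, the squared norm of the residual satisfies

$$1+\theta^2\delta/s'-\mathbb Eb^2<\delta\,(1+\theta^2/s').$$

Thus $\mathbb Eb^2>1-\delta$. For $r=1$, the same conclusions hold with $\theta=0$.

*Step 2: The projection is $1$-Lipschitz.* Let $T(o_r)=\mathbb E[g_r+\theta h\mid o_r,\mathcal F]$. The posterior mean of $X$ is nondecreasing in $o_r$, and $a_r+\theta>0$. So $T(u)-u$ is nonincreasing.

View $b$ as a right-continuous function of $o_r$, and define

$$\tilde b(u)=\inf_v\big\{\max(T(v),b(v))+(u-v)_+\big\}.$$

This function is nondecreasing and $1$-Lipschitz. Taking $v=u$ gives $\tilde b\le\max(T,b)$. The expression in braces is at least $b(u)$ for $v\ge u$, and at least $T(u)$ for $v<u$. Hence $\tilde b$ lies between $T$ and $b$. Since $b$ is the unique element of $\mathcal K$ nearest to $T$, we get $b=\tilde b$.

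*Step 3: Regularization.* Truncate $b$, mollify it in $o_{<r}$, and add $\eta o_r$ for a small $\eta>0$. The $o_j$ have a joint density given $(W,\rho)$, so this approximates $b$ arbitrarily well in $L^2$. The result is Lipschitz, with slope in $o_r$ within $[\eta,1+\eta]$.

To restore orthogonality, we first check that the variables $b_j^\circ$ and $\mathbb E[h_j^\circ\mid\mathcal F]$, $j<r$, are linearly independent. Each $b_j^\circ$ is orthogonal to all the others. So a dependence would give

$$\sum_j\alpha_jh_j^\circ=\Big(\sum_j\alpha_j\Big)\big(\mathbb E[X\mid\mathcal F]-X\big).$$

If $\sum_j\alpha_j=0$, then $\alpha=0$ by (11). Otherwise the affine hull of the $h_j^\circ$ contains an element of squared norm $\operatorname{mmse}(s')$, which contradicts (13).

Bounded functions that are Lipschitz in $o_{<r}$ are dense in $L^2(\mathcal F)$. Hence a fixed finite set of them can correct any error in the orthogonality relations, with a correction proportional to that error. Call the corrected approximation $b'$, and set

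$$b_r^\circ=\tau b'+\tau'\rho_r,\qquad\tau=\frac{1-\delta}{\mathbb E\,g_rb'},\qquad\tau'^2=1-\delta-\tau^2\,\mathbb Eb'^2 .$$

Recall that $\mathbb E\,g_rb=\mathbb Eb^2>1-\delta$. A close enough approximation therefore has $0<\tau(1+\eta)<1$ and $\tau'^2>0$. Then (12) and property 1 hold. ∎

*The decoder.* By (11), the map $o_{\le r}\mapsto x^\circ_{\le r}$ is triangular and bi-Lipschitz. Hence

$$b_r^\circ=\chi_r(x_r^\circ;\,x_{<r}^\circ,W,\rho),$$

where $\chi_r$ is Lipschitz in the $x^\circ_j$, is bounded at the origin, and has slope at least some $\mu>0$ in its first argument. The decoder draws independent signs $\rho^{(i)}$ for each coordinate and submits

$$f_r(x)=\sum_{i=1}^n\int_0^{x_i}\chi_r\big(u;\,x_{1,i},\dots,x_{r-1,i},w_i,\rho^{(i)}\big)\,du .$$

On $\mathcal G$, strong convexity and induction give $\|x_r\|,\|z_r\|\le C\sqrt n$. So these objectives satisfy Definition 2 for large $n$. If one does not, the decoder submits $0$ instead.

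*Analysis.* Let $\mathcal B$ be the event that these norm bounds hold but $\|h_R\|^2/n$ differs from $\delta/s_R$ by more than a fixed amount. Consider an ideal run with any parameters $(\Gamma,U)$.

Apply the construction of Lemma 11 coordinatewise to $(x^\star,w,G)$ and the signs, with the $a_r$ of the prescribed chain. This gives vectors $b_r^\circ,e_r^\circ,x_r^\circ,h_r^\circ$, whose entries are sub-Gaussian and i.i.d. across coordinates. By Bernstein's inequality, except with probability $e^{-c\sqrt n}$, all their inner products are within $n^{3/4}$ of their means, and $\|\epsilon\Xi'\|_F\le1$.

We show that $\mathcal B$ and consistency cannot then both hold. Since $R$ is fixed, Theorem 7 will complete the proof.

Write $u\approx v$ if $\|u-v\|=o(\sqrt n)$, padding with zeros where needed. Let $\bar e_j$ be the columns of $\bar H\Gamma$. By (2), their Gram matrix is $mI+O(1)$. Assume inductively that $x_j\approx x_j^\circ$ and $\bar e_j\approx e_j^\circ$ for $j<r$. Then, for $j<r$,

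$$b_j\approx b_j^\circ,\qquad\langle e_r,e_j^\circ\rangle=o(n),\qquad\nabla F_r(x_r^\circ)\approx b_r^\circ .$$

The vector $b_r=g_r-e_r$ is at distance at least $\sqrt n-\sqrt m-o(\sqrt n)$ from the span of the nearly orthogonal vectors $b_1,\dots,b_{r-1}$. Since $\|z_r\|=O(\sqrt n)$, (5) gives $U_{jr}=O(1)$ for all $j$. Consistency gives $|\langle b_j,h_r\rangle|\le1$ for all $j$, and so $\langle z_r,h_r\rangle=o(n)$.

Since also $\langle b_r^\circ,h_r^\circ\rangle=o(n)$, strong convexity yields

$$\mu\|x_r-x_r^\circ\|^2\le\langle z_r-b_r^\circ,\,h_r-h_r^\circ\rangle+o(n)=-\langle z_r,h_r^\circ\rangle-\langle b_r^\circ,h_r\rangle+o(n). \tag{14}$$

Put $J=m-\langle e_r,e_r^\circ\rangle$. By the Cauchy–Schwarz inequality, $J\ge-o(n)$. From $b_r-b_r^\circ=e_r^\circ-e_r$ and (11),

$$\langle z_r,h_r^\circ\rangle=U_{rr}\langle e_r^\circ-e_r,h_r^\circ\rangle+o(n)=U_{rr}\frac{a_r}{s_r}J+o(n).$$

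Next, write $\bar h_r=\sum_{j\le r}v_j\bar e_j$. Here $v_j=O(1)$ and $v_r=1/\Gamma_{rr}>0$. Then

$$\langle b_r^\circ,h_r\rangle=\langle e_r-e_r^\circ,h_r\rangle+o(n)=v_rJ+o(n).$$

Both inner products are at least $-o(n)$, so (14) gives $x_r\approx x_r^\circ$.

Project $\bar h_r\approx h_r^\circ$ orthogonally to $\bar e_1,\dots,\bar e_{r-1}$. This gives $v_r\bar e_r\approx(a_r/s_r)\,e_r^\circ$, and comparing norms gives $\bar e_r\approx e_r^\circ$. The induction is complete. Finally, by (11),

$$\|h_R\|^2=\|h_R^\circ\|^2+o(n)=n\delta/s_R+o(n),$$

which excludes $\mathcal B$. ∎

## VII. Conclusions

For bounded i.i.d. sources, noiseless Gaussian measurements, and the finite-precision decoders of Definition 2, formula (4) determines the value of each additional convex program. Repetition closes the gap between one convex program and Bayes-optimal AMP, and $o(\sqrt{n/\log n})$ programs cannot go further.

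Our thresholds concern normalized squared error, not exact equality with $x^\star$. We have not treated measurement noise or sublinear sparsity. It also remains open whether the barrier persists for a nearly linear number of programs.
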